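# Limits of Task-oriented Age of Information for Remote Monitoring Systems with Stored Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Task-oriented Age of Information (TAoI) is the age of the newest target image held by a receiver. Gan, Wang, Xu and Chen minimize it for a transmitter that sees a noisy pre-identification of each image and must either drop the image or immediately spend $T$ slots sending it. We determine how much can be gained, with the same classifier and the same reliable link, by storing images, interrupting transmissions and knowing future pre-identification results. For i.i.d. images, the supremum of the gain is a factor of exactly $2-1/T$. If the labels are only independent given the pre-identification results, it lies between $T$ and $T+O(T^{4/5})$, and the factor $T$ persists against every fixed finite memory. We also give a causal index policy that uses stored images. For conditionally independent labels, it is within a factor $1/(2\ln 2-1)<2.59$ of the clairvoyant optimum on every sequence of pre-identification results. For labels that form a hidden two-state Markov chain, it is within a factor $6$ of the causal optimum.

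## I. Introduction

A remote camera often captures images much faster than its link can carry them, and few of the images matter to the receiver. Gan et al. [1] introduced TAoI for this situation. In their system, a lightweight classifier screens i.i.d. images, a transmission takes $T$ slots, and only a target image resets the age. They optimize the decision to send or skip through a semi-Markov decision process. Later work added an unreliable channel [2] and a choice between inference models [3]. In [1] and [2], a skipped image is lost and the scene is not examined during a transmission. Their policies are therefore optimal only within a bufferless architecture.

Buffering and preemption have been studied extensively when every delivered update is useful. Packet management was analyzed in [4], and freshest-first scheduling in [5]. Preemption was optimized in [6] and [7]. In [8], Saurav and Vaze gave a constant-competitive policy for arbitrary arrival times and packet sizes. These models do not contain the choice that pre-identification creates, between an old image that is probably a target and a fresh image that probably is not. Outside the age literature, Faw et al. [9] proved an asymptotically tight factor-two prophet inequality for a resource that is blocked after each use. Their objective is total reward, which does not control the gaps that determine age. In [10], adaptive probing for a minimum was studied as a one-shot problem, with approximation guarantees that use extra probes.

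In this paper, we prove lower bounds on TAoI for policies with unlimited storage and preemption, and construct examples showing how much such policies can gain.

- **I.i.d. images.** No policy improves on the bufferless optimum of [1] by more than $2-1/T$, even if it knows all future pre-identification results. This factor is sharp for every $T\ge2$ within the binary model of [1] (Theorems 1 and 3).
- **Conditionally independent labels.** The largest gain is $(1+o(1))T$ as $T\to\infty$. Gains arbitrarily close to $T$ occur in stationary scenes with the same single-image statistics as the i.i.d. example (Theorems 1 and 3).
- **An index policy.** One causal policy realizes both gains. For conditionally independent labels, no clairvoyant policy improves on it by more than $1/(2\ln2-1)$. For conditionally Markov labels, no causal policy improves on it by more than $6$ (Theorem 2).

The threshold used for i.i.d. images is the balanced threshold of prophet inequalities [11]. The index comes from a quadratic Lyapunov function, as in Max-Weight scheduling [12]. The main new step is to turn the index into a lower bound for every competitor. Given the history of the index policy, its largest index limits the target probability of every image that a competitor could have used to get ahead.

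## II. System Overview

### A. System Model

At the start of slot $n=0,1,\dots$, the sensor captures image $n$. It has a hidden label $Y_n\in\{0,1\}$ and is a *target* if $Y_n=1$. The processor produces a pre-identification result $F_n$, which need not be binary. The law of $(F_n,Y_n)_{n\ge0}$ is called the *scene*. We consider three classes of scenes, each containing the previous one.

**1) I.i.d. scenes:** The pairs $(F_n,Y_n)$ are i.i.d., and $q=\Pr(Y_n=1)>0$. The model of [1] has binary $F_n$, with error probabilities $p_A=\Pr(F_n=1\mid Y_n=0)$ and $p_B=\Pr(F_n=0\mid Y_n=1)$.

**2) Conditionally independent scenes:** The process $F=(F_n)$ is arbitrary. Given $F$, the labels are independent and $\Pr(Y_n=1\mid F)=S_n$, where the *score* $S_n$ is a known function of $n$ and $F_n$.

**3) Conditionally Markov scenes:** For each $n$, given $F_0,\dots,F_n$, the labels $Y_0,\dots,Y_n$ form a possibly inhomogeneous Markov chain. This includes any two-state Markov label process observed through a memoryless classifier.

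An image consists of $T\ge2$ packets, where $T$ is the parameter $T_u$ of [1]. The link reliably carries one packet per slot. An image whose last packet is sent in slot $n-1$ is *delivered* at time $n$, and only then is its label revealed. Consequently,

$$
\text{at most } a/T \text{ images with index at least } n-a \text{ are delivered by time } n. \tag{1}
$$

### B. Task-oriented Age of Information

Let $U(n)$ be the largest index of a target delivered by time $n$, with $U(n)=-1$ if there is none. The TAoI is $\Delta(n)=n-U(n)$. In [1] it is truncated at an arbitrarily large level; we do not truncate it.

*Frame* $k$ consists of slots $kT,\dots,(k+1)T-1$. Let $n$ lie in frame $k$. If exactly $r$ indices $i\in\{0,\dots,k-1\}$ satisfy $U(kT)<iT$, then $U(n)\ge(k-r-1)T$. Hence

$$
\mathbb E\,\Delta(n)\le T\Big(2+\sum_{i=0}^{k-1}\Pr\big(U(kT)<iT\big)\Big). \tag{2}
$$

### C. Optimization Problem

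The total and average TAoI of a policy $\pi$ are

$$
J_N(\pi)=\sum_{n=0}^{N-1}\mathbb E\,\Delta(n),\qquad V(\pi)=\limsup_{N\to\infty}\frac{J_N(\pi)}{N}.
$$

Since $J_N$ is nondecreasing, the upper limit may be taken along multiples of $T$.

A policy may use the law of the scene, the labels of the images it has delivered, and an independent random seed. We distinguish four classes.

- A *clairvoyant* policy knows all of $F$ in advance. In each slot, it may send a packet of any image captured so far. In particular, it may abort, pause and resume transmissions.
- A *causal* policy has the same actions, but knows only $F_0,\dots,F_n$ in slot $n$.
- A *memory-$B$* policy is a clairvoyant policy that carries at most $B$ undelivered images from one slot to the next, including those in transmission.
- A *bufferless* policy, as in [1], is causal, starts an image only in its capture slot, and sends it without interruption. It does not see the images captured meanwhile.

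The infima of $V$ over these classes are denoted by $V^*$, $V_{\rm c}$, $V_B$ and $V_{\rm bl}$, respectively. Every policy is a special case of a clairvoyant one.

## III. Lower Bounds and Solution

### A. Limits on the Gain over Bufferless Transmission

We start with two lemmas. The first uses the familiar fact that adaptivity does not help before the first success; compare [10, Lemma 3.1].

**Lemma 1.** *Fix a policy and integers $0\le a\le n$. Run the policy with the labels of all images $i\ge n-a$ replaced by $0$, and let $\mathcal D$ be the set of these images that it delivers by time $n$. Then $\mathcal D\subseteq\{n-a,\dots,n-T\}$ and $|\mathcal D|\le\lfloor a/T\rfloor$. In the true run, $\Delta(n)>a$ if and only if $\mathcal D$ contains no target. In a conditionally independent scene,*

$$
\Pr(\Delta(n)>a)=\mathbb E\prod_{i\in\mathcal D}(1-S_i). \tag{3}
$$

*Proof:* The restrictions on $\mathcal D$ follow from (1). Up to time $n$, the two runs agree until a target in $\mathcal D$ is delivered, which gives the equivalence. The set $\mathcal D$ is determined by $F$, the seed and the labels before $n-a$. Conditioning on these gives (3). ∎

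The second lemma will show that a lower rate of finding targets raises TAoI at most proportionally, however irregular the scene is. For weights $w_0,\dots,w_{K-1}\in[0,\infty]$ and $0\le i\le k\le K$, put $w[i,k]=w[k,i]=\sum_{j=i}^{k-1}w_j$. Define

$$
Q(w)=\sum_{i,k=0}^{K}e^{-w[i,k]}=\sum_{k=0}^{K}\Big(1+2\sum_{i<k}e^{-w[i,k]}\Big).
$$

**Lemma 2.** *Let $L>0$ and $0<c\le1$. If $W_j\in[0,\infty]$ and $w_j=\min\{W_j,L\}$, then*

$$
Q(cw)\le c^{-1}\coth(L/2)\,Q(W).
$$

*Proof:* See Appendix A. ∎

These lemmas yield our first pair of lower bounds on the clairvoyant optimum.

**Theorem 1.** *(a) In every i.i.d. scene,*

$$
V_{\rm bl}\le(2-1/T)\,V^*.
$$

*(b) There is an absolute constant $C$ such that, for $T\ge64$ and every conditionally independent scene,*

$$
V_{\rm bl}\le(T+CT^{4/5})\,V^*.
$$

*Proof:* See Appendix B. ∎

Section IV shows that (a) is sharp and that (b) is sharp to first order.

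### B. Index Policy and Its Performance Guarantee

The index policy $\pi^{\rm I}$ sends one image per frame. Let $\mathcal H_n$ be its history at a decision time $n=kT$, consisting of $F_0,\dots,F_n$ and the labels it has received. Put $P_i=\Pr(Y_i=1\mid\mathcal H_n)$. The *candidates* are the unsent images $i$ with $U(n)<i\le n$. In a conditionally independent scene, $P_i=S_i$ for every candidate.

With $\Phi(x)=x(x-1)/2$, the index of candidate $i$ is

$$
\nu_i=P_i\,\big[\Phi(\Delta(n)+T)-\Phi(n-i+T)\big]. \tag{4}
$$

Let $\Gamma_n$ be the largest index. The policy $\pi^{\rm I}$ sends the newest candidate that attains it.

More generally, for $\gamma\ge1$, a deterministic causal policy is *$\gamma$-approximate* if in every frame it sends a candidate with index at least $\Gamma_n/\gamma$. This covers a miscalibrated classifier whose estimates lie between $cP_i$ and $\gamma cP_i$ for an unknown $c>0$.

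**Lemma 3.** *A $\gamma$-approximate policy $\pi$ satisfies*

$$
\sum_{k=0}^{K-1}\mathbb E\,\Gamma_{kT}\le\gamma J_{KT}(\pi). \tag{5}
$$

*Moreover, let $n=kT$, let $t$ lie in frame $k$, and put $d=\Delta(t)$. Then*

$$
P_i\le\frac{2\Gamma_n}{d^2-(t-i)^2}\qquad\text{for all } U(n)<i\le n. \tag{6}
$$

*Proof:* If candidate $i$ is sent at time $n$, then

$$
\mathbb E[\Phi(\Delta(n+T))\mid\mathcal H_n]=\Phi(\Delta(n)+T)-\nu_i
=\Phi(\Delta(n))+\sum_{t=n}^{n+T-1}\Delta(t)-\nu_i .
$$

Summing over frames, with $\Phi(\Delta(0))=\Phi(1)=0$ and $\Phi(\Delta(KT))\ge0$, gives (5).

An image newer than $U(n)$ that has already been sent has $P_i=0$. For a candidate, put $a=t-i$. The bracket in (4) equals

$$
\tfrac12(d-a)\big(d+a+2(n+T-t)-1\big)\ge\tfrac12(d^2-a^2),
$$

which gives (6). ∎

The next lemma bounds what a competitor can achieve with images that obey (6). For $g\ge0$, define

$$
\varphi(g)=\int_0^1\Big(\frac{1-x}{1+x}\Big)^{g}dx .
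$$

This function is convex and decreasing, and $\varphi(1)=2\ln2-1$. Since $1/(1+x)\ge1-x$, we also have $\varphi(g)\ge1/(1+2g)$.

**Lemma 4.** *Let $d>0$ and $\Gamma\ge0$. Finitely many items have ages $a_i\in[T,d)$ and are independently targets with probabilities at most $2\Gamma/(d^2-a_i^2)$. An adaptive procedure inspects distinct items, and for every $x\ge0$ it inspects at most $x/T$ items of age at most $x$. Let $b$ be the smallest age of a target that it finds, with $b=d$ if it finds none. Then*

$$
\mathbb E\,b\ge d\,\varphi\Big(\frac{\Gamma}{Td}\Big).
$$

*Proof:* See Appendix C. ∎

Combining Lemmas 1, 3 and 4, we obtain the guarantee for the index policy.

**Theorem 2.** *(a) In a conditionally independent scene, let $\pi$ be $\gamma$-approximate and let $\pi'$ be clairvoyant. Then $J_{KT}(\pi')\ge\varphi(\gamma)J_{KT}(\pi)$ for every $K\ge1$. In particular, $V(\pi)\le(1+2\gamma)V^*$, and*

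$$
V^*\ge(2\ln2-1)\,V(\pi^{\rm I}).
$$

*(b) In a conditionally Markov scene, $V_{\rm c}\ge V(\pi^{\rm I})/6$.*

*Proof:* See Appendix D. ∎

Since $F$ may be deterministic, part (a) holds for every individual score sequence. In that setting, the policy needs only the scores and no model of how they evolve. For a hidden Markov label process, the probabilities $P_i$ are given by the forward–backward recursion. At time $n$, the policy stores at most $\Delta(n)$ images. It is summarized in Algorithm 1.

> **Algorithm 1** Index Policy for Stored Images
>
> 1. **Initialization:** Set $U=-1$ and empty the store.
> 2. **for** $n=0,T,2T,\dots$ **do**
> 3. &emsp;Add all newly captured images, up to image $n$, to the store.
> 4. &emsp;Compute (4) for each stored image, with $\Delta(n)=n-U$.
> 5. &emsp;Remove the newest maximizer $i$ from the store and send it.
> 6. &emsp;If $Y_i=1$, set $U=i$ and discard all older images.
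> 7. **end for**

## IV. Extremal Examples

One family of scenes shows that both parts of Theorem 1 are tight in the stated sense. Fix $T\ge2$ and $s,\epsilon\in(0,1)$. Let $F$ be the stationary Markov chain on $\{0,1\}$ with

$$
\Pr(1\to0)=\epsilon,\qquad \Pr(0\to1)=\frac{\epsilon}{T-1}.
$$

Call image $n$ *flagged* if $F_n=1$; this has probability $1/T$. Let the labels be conditionally independent with $S_n=sF_n$. For every $\epsilon$, the single-image parameters are

$$
q=\frac sT,\qquad p_A=\frac{1-s}{T-s},\qquad p_B=0 .
$$

For $\epsilon=1-1/T$, the scene is i.i.d. and is an instance of the model of [1]. For small $\epsilon$, flagged images arrive in long bursts.

**Lemma 5.** *For fixed $T$ and $\epsilon$, $\ \limsup_{s\to0}sV(\pi^{\rm I})\le T$.*

*Proof:* See Appendix E. ∎

**Theorem 3.** *(a) For $\epsilon=1-1/T$,*

$$
\lim_{s\to0}\frac{V_{\rm bl}}{V(\pi^{\rm I})}=2-\frac1T .
$$

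*(b) For every finite $B\ge1$ and every $\epsilon\in(0,1)$,*

$$
\liminf_{s\to0}\frac{V_B}{V(\pi^{\rm I})}\ge\frac{T}{1+BT\epsilon}.
$$

*Proof:* Let $M$ be the number of flagged images in the set $\mathcal D$ of Lemma 1. Suppose that $\mathbb EM\le\beta+\kappa a$ for all $a\le n$ and all policies in a class, where $\beta$ and $\kappa$ do not depend on $s$. By (3) and Jensen's inequality, $\Pr(\Delta(n)>a)\ge(1-s)^{\beta+\kappa a}$. Summing over $a$ shows that every policy in the class satisfies

$$
V(\pi)\ge\frac{(1-s)^\beta}{1-(1-s)^\kappa}=\frac{1+o(1)}{\kappa s}\qquad(s\to0). \tag{7}
$$

(a) The images sent by a bufferless policy are at least $T$ slots apart. A largest such set of flagged images among $n-a,\dots,n-1$ is found by a left-to-right scan, which advances by $T$ after a flagged image and by $1$ otherwise. Each step selects an image with probability $1/T$ and has mean advance $2-1/T$. The total advance is at most $a+T-1$. By Wald's identity, $\mathbb EM\le(a+T-1)/(2T-1)$.

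Thus (7) gives $\liminf_{s\to0} sV_{\rm bl}\ge2T-1$. Lemma 5 now bounds the ratio from below, and Theorem 1(a) bounds it from above.

(b) Consider a maximal run of $l$ flagged images among $n-a,\dots,n-1$. At most $l/T$ of them are delivered by the end of the run, and at most $B$ are kept beyond it. The expected number of flagged images is $a/T$, and the expected number of runs is at most $1+a\epsilon/T$. Therefore

$$
\mathbb EM\le B+a\,\frac{1+BT\epsilon}{T^2}.
$$

The claim follows from (7) and Lemma 5. ∎

A bufferless policy has memory $1$. Letting $\epsilon\to0$ in (b) therefore shows that the factor in Theorem 1(b) cannot be smaller than $T$.

The index policy does not always improve on bufferless transmission. Let $S_i=1$ for $i\equiv1\pmod T$, and let $S_i=0$ otherwise. Then $V(\pi^{\rm I})=(5T-3)/2$, whereas sending each target immediately gives $(3T-1)/2$. Hence the worst-case ratio $V(\pi^{\rm I})/V^*$, over all $T$ and all conditionally independent scenes with $V^*<\infty$, lies between $5/3$ and $1/(2\ln2-1)$.

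## V. Conclusions

We quantified how far optimal bufferless transmission is from the limits set by the classifier and a reliable link. The worst-case factor is $2-1/T$ for i.i.d. scenes and $(1+o(1))T$ for conditionally independent scenes. One index policy realizes both gains in the extremal examples. It is within a constant factor of the clairvoyant optimum in all conditionally independent scenes, and of the causal optimum in all conditionally Markov scenes. We have not shown that the constants in Theorem 2 are optimal, nor that the term $CT^{4/5}$ in Theorem 1 is needed.

## Appendix

### A. Proof of Lemma 2

Put $x_k=w[0,k]$, which is finite. The characteristic function of the Cauchy distribution gives

$$
Q(cw)=\int_{\mathbb R}\Big|\sum_{k=0}^K e^{\mathrm i\omega x_k}\Big|^2\frac{c}{\pi(c^2+\omega^2)}\,d\omega .
$$

Since $c/(c^2+\omega^2)\le c^{-1}/(1+\omega^2)$, we have $Q(cw)\le Q(w)/c$.

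Next, let $\xi_j\in\{0,1\}$ be independent with $\Pr(\xi_j=0)=e^{-W_j}$. Then $\mathbb Ee^{-L\xi_j}\ge\max\{e^{-W_j},e^{-L}\}=e^{-w_j}$. Let $m_x$ be the number of $k\in\{0,\dots,K\}$ with $\sum_{j<k}\xi_j=x$. Using $m_xm_y\le(m_x^2+m_y^2)/2$ and $\sum_{z\in\mathbb Z}e^{-L|z|}=\coth(L/2)$, we obtain

$$
Q(w)\le\mathbb E\sum_{x,y}m_xm_ye^{-L|x-y|}\le\coth(L/2)\,\mathbb E\sum_xm_x^2=\coth(L/2)\,Q(W).
$$

This proves Lemma 2. ∎

### B. Proof of Theorem 1

**Part (a).** Let $S$ be distributed as a score. The function $m\mapsto\mathbb E(mS-T+1)^+$ is continuous, is at most $1$ at $m=T$, and tends to infinity. Choose $m\ge T$ at which it equals $1$, and put

$$
\lambda=\frac{T-1}{m},\qquad \rho=\frac{\mathbb E(S-\lambda)^+}{1-\lambda}=\frac1{m-T+1}.
$$

*A bufferless policy.* Whenever the link is idle, send the current image if its score exceeds $\lambda$. Put $\alpha=\Pr(S>\lambda)$. A decision step has duration $\tau\in\{1,T\}$ and success indicator $\chi$, where

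$$
\mathbb E\tau=1+\alpha(T-1),\qquad \mathbb E\chi=\frac1m+\lambda\alpha=\frac{\mathbb E\tau}{m}.
$$

The pairs $(\tau,\chi)$ are i.i.d. over steps. A step changes the age from $\Delta$ to $\tau+(1-\chi)\Delta$, so the stationary mean age at decision times is $\mathbb E\tau/\mathbb E\chi=m$. The step costs $\tau\Delta+\tau(\tau-1)/2$. The process regenerates at each success, so the renewal–reward theorem gives

$$
V_{\rm bl}\le m+\frac{\alpha T(T-1)}{2(1+\alpha(T-1))}\le m+\frac{T-1}2 . \tag{8}
$$

*A bound for every policy.* Each score satisfies

$$
1-S_i\ge(1-\lambda)\Big(1-\frac{(S_i-\lambda)^+}{1-\lambda}\Big),
$$

and the last factor lies in $[0,1]$. Substitute this into (3), and extend the product of the last factors from $\mathcal D$ to all of $\{n-a,\dots,n-T\}$. The scores are independent, so for $T\le a\le n$,

$$
\Pr(\Delta(n)>a)\ge(1-\lambda)^{\lfloor a/T\rfloor}(1-\rho)^{a-T+1}.
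$$

For $a<T\le n$, the probability is $1$. Put $\sigma=\sum_{j=0}^{T-1}(1-\rho)^j$. Summing over $a$ and letting $n\to\infty$ gives

$$
V^*\ge T+\frac{(1-\lambda)(1-\rho)\sigma}{1-(1-\lambda)(1-\rho)^T}=T+(m-T)\frac{\sigma}{T-1+\sigma}.
$$

For $X\sim\mathrm{Bin}(T,\rho)$, we have $\rho\sigma=\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. Thus $\sigma\ge T/(1+(T-1)\rho)$, and

$$
\frac{\sigma}{T-1+\sigma}\ge\frac{T}{2T-1+(T-1)^2\rho}\ge\frac{T}{2T-1}\Big(1-\frac{(T-1)\rho}{2}\Big).
$$

Since $(m-T)\rho\le1$, it follows that

$$
\Big(2-\frac1T\Big)V^*\ge(2T-1)+(m-T)-\frac{T-1}2=m+\frac{T-1}2 .
$$

Together with (8), this proves (a).

**Part (b).** We condition on $F$ throughout. Put

$$
L=\lfloor(T/2)^{1/5}\rfloor\ge2,\qquad\theta=1-\frac1L,\qquad c=\frac{\theta^5}{T}.
$$

Let $W_j=-\sum_{i\text{ in frame }j}\ln(1-S_i)$ and $w_j=\min\{W_j,L\}$. For a set $A$ of frames, write $w(A)=\sum_{j\in A}w_j$.

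*A bound for every policy.* Let $r$ be the number of consecutive target-free frames immediately before frame $k$. Then $\mathbb Er=\sum_{i<k}e^{-W[i,k]}$. For $n$ in frame $k$, we have $U(n)\le(k-r)T-1$, so this frame costs at least $T^2(r+1/2)$. Hence every policy $\pi'$ satisfies

$$
J_{(K+1)T}(\pi')\ge T^2Q(W)/2 . \tag{9}
$$

*A bufferless policy $\pi$.* Partition the frames into consecutive groups of $L$. In each group, independently choose a uniform *guard* frame, in which no transmission starts. A *segment* is a maximal run of non-guard frames, and it has fewer than $2L$ frames. Independently in each segment, act as follows.

- With probability $1/L$, send only the first image with score at least $L^{-2}$, if there is one.
- With probability $\theta$, choose a uniform offset in $\{0,\dots,T-1\}$ and send the image at that offset in every frame.

All these transmissions end within the following guard frame or earlier, so the policy is bufferless.

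Given the guards, we claim that a segment $A$ delivers a target with probability at least $\theta^3w(A)/T$. If some score in $A$ is at least $L^{-2}$, the probability is at least $L^{-3}\ge2L^2/T\ge w(A)/T$. Otherwise, the scores at any one offset have a sum $x\le2/L$, and that offset succeeds with probability at least $1-e^{-x}\ge\theta x$. In this case we also have $S_i\ge-\theta\ln(1-S_i)$ for every image in $A$. Averaging over the offset and multiplying by the probability $\theta$ of the second mode proves the claim.

Fix $i<k$. Among the groups contained in frames $i,\dots,k-1$, call all but the first and last *inner*. The inner groups cover all but at most $4L$ of these frames. Every segment that meets an inner group lies, together with its following guard, within frames $i,\dots,k-1$. The event $U(kT)<iT$ requires all these segments to fail, and they fail independently given the guards.

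Let $X_G$ be the total weight of the non-guard frames of group $G$. These variables are independent, with $X_G/T\le1/L$ and $\mathbb EX_G=\theta w(G)$. Since $e^{-u}\le1-\theta u$ on $[0,1/L]$,

$$
\Pr(U(kT)<iT)\le\prod_{G\text{ inner}}\mathbb Ee^{-\theta^3X_G/T}\le\prod_{G\text{ inner}}e^{-c\,w(G)}\le e^{4L^2/T}e^{-c\,w[i,k]}.
$$

By (2), Lemma 2 and $Q(W)\ge K+1$,

$$
J_{(K+1)T}(\pi)\le T^2\Big(2(K+1)+\tfrac12e^{4L^2/T}Q(cw)\Big)
\le\Big(4+\frac{e^{4L^2/T}\coth(L/2)}{\theta^5}\,T\Big)\frac{T^2Q(W)}2 .
$$

The factor in parentheses is $T(1+O(1/L))=T+O(T^{4/5})$. Comparing with (9), averaging over $F$ and letting $K\to\infty$ proves (b). ∎

### C. Proof of Lemma 4

Let $R\ge0$ be the largest integer with $RT<d$. We compare the procedure with one trial at each of the ages $T,2T,\dots,RT$.

*Step 1: assigning tokens.* Introduce tokens $1,\dots,R$. When an item of age $a$ is inspected, give it the largest free token $r$ with $rT\le a$.

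Such a token always exists. Otherwise, let $k\ge\lfloor a/T\rfloor$ be maximal such that tokens $1,\dots,k$ are all taken. Their holders have ages below $(k+1)T$, because either $k=R$ or token $k+1$ has always been free. Together with the current item, this gives $k+1$ inspected items of age below $(k+1)T$, contrary to the hypothesis.

*Step 2: comparison.* Let $\xi_1,\dots,\xi_R$ be independent Bernoulli variables with means

$$
p_r=\min\Big\{1,\frac{2\Gamma}{d^2-r^2T^2}\Big\}.
$$

For a set $\mathcal R$ of tokens, define

$$
\Psi(\mathcal R,u)=\mathbb E\min\big(\{u\}\cup\{rT:r\in\mathcal R,\ \xi_r=1\}\big).
$$

This function is concave and nondecreasing in $u$, and it is at most $u$.

At any stage of the procedure, let $\mathcal R$ be the set of free tokens and let $u$ be the smallest target age found so far, initially $d$. We show that $\Psi(\mathcal R,u)$ does not decrease in conditional expectation.

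Suppose the next item has age $a$ and target probability $p$, and receives token $r$. Put $f=\Psi(\mathcal R\setminus\{r\},\cdot)$. The current value of $\Psi$ and its expected next value are, respectively,

$$
f(u)-p_r\big[f(u)-f(\min\{u,rT\})\big]\quad\text{and}\quad f(u)-p\big[f(u)-f(\min\{u,a\})\big].
$$

If $a\ge u$ or $p_r=1$, the second is at least the first by monotonicity. Otherwise $rT\le a<u\le d$, and concavity gives

$$
f(u)-f(a)\le\frac{u-a}{u-rT}\,[f(u)-f(rT)].
$$

The required comparison follows, because

$$
p\,\frac{u-a}{u-rT}\le p\,\frac{d-a}{d-rT}\le p\,\frac{d^2-a^2}{d^2-r^2T^2}\le p_r .
$$

There are at most $R$ inspections, so $\mathbb Eb\ge\Psi(\{1,\dots,R\},d)$.

*Step 3: evaluation.* Put $h=T/d$ and $g=\Gamma/(Td)$, so that $p_r\le2gh/(1-r^2h^2)$. For $0\le x<1$, let

$$
y(x)=\int_x^1\Big(\frac{(1-v)(1+x)}{(1+v)(1-x)}\Big)^gdv .
$$

Then $y(0)=\varphi(g)$, $\ 0\le y(x)\le1-x$, and

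$$
y'(x)=-1+\frac{2g\,y(x)}{1-x^2}.
$$

The substitution $v=\tanh(\operatorname{artanh}x+\omega)$ gives

$$
\frac{y(x)}{1-x^2}=\int_0^\infty\frac{e^{-2g\omega}}{(\cosh\omega+x\sinh\omega)^2}\,d\omega .
$$

The right side decreases in $x$, so $y$ is concave.

For $1\le r\le R+1$, put $z_r=\Psi(\{r,\dots,R\},d)/d-(r-1)h$. Then $z_{R+1}=1-Rh\ge y(Rh)$, and $z_r=h+(1-p_r)z_{r+1}$ for $r\le R$. If $z_{r+1}\ge y(rh)$, then

$$
z_r\ge h+\Big(1-\frac{2gh}{1-r^2h^2}\Big)y(rh)=y(rh)-h\,y'(rh)\ge y((r-1)h),
$$

where the last step uses concavity. Downward induction gives $z_1\ge\varphi(g)$, which proves Lemma 4. ∎

### D. Proof of Theorem 2

Run the policy under study and a competitor $\pi'$ on the same realization of the scene. The symbols $U,\Delta,\mathcal H_n,\Gamma_n$ refer to the former, and $\Delta'$ is the TAoI of $\pi'$.

The policy under study is deterministic and causal. Given the pre-identification results, a particular history $\mathcal H_n$ therefore occurs exactly when certain specified labels take specified values. Conditioning on such an event preserves both independence and the Markov property of the labels.

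**Part (a).** Let $n=kT$, let $t$ lie in frame $k$, and put $d=\Delta(t)=t-U(n)$. Condition on $F$, on $\mathcal H_n$, on the seed of $\pi'$, and on all labels up to $U(n)$.

The images $i$ with $U(n)<i\le t-T$ have ages $t-i\in[T,d)$. Their labels remain independent, with probabilities bounded by (6). The deliveries of these images by $\pi'$ up to time $t$ form an adaptive inspection procedure, which meets the constraint of Lemma 4 by (1). If it finds a target, then $\Delta'(t)=b$; otherwise $\Delta'(t)\ge d=b$. Therefore

$$
\mathbb E\,\Delta'(t)\ge\mathbb E\Big[\Delta(t)\,\varphi\Big(\frac{\Gamma_n}{T\Delta(t)}\Big)\Big].
$$

Put $J=J_{KT}(\pi)$ and sum over $t<KT$. Apply Jensen's inequality over both $t$ and the sample space, with weights $\Delta(t)/J$. Each $\Gamma_{kT}$ appears in $T$ slots, so (5) gives

$$
J_{KT}(\pi')\ge J\,\varphi\Big(\frac1J\sum_{k<K}\mathbb E\,\Gamma_{kT}\Big)\ge J\,\varphi(\gamma).
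$$

**Part (b).** Let $\pi'$ be causal. Take $n=kT$ with $k\ge2$, let $t$ lie in frame $k$, and put $d=\Delta(t)$ and $t'=t-T<n$. We show that

$$
\mathbb E[\Delta'(t')\mid\mathcal H_n]\ge\frac d4-\frac{\Gamma_n}{12T}. \tag{10}
$$

Since $\Delta'(t')\ge T$, we may assume that $x=d/(4T)>1$.

Fix an integer $a$ with $T\le a\le d/4$, and put $i_0=t'-a$. Every $i\in\{i_0,\dots,t'\}$ satisfies $t-i\le d/4+T<d$. By (6),

$$
P_i\le p:=\frac{2\Gamma_n}{T^2(15x^2-2x-1)} .
$$

Let $\mathcal D$ be the set of Lemma 1 for $\pi'$, time $t'$ and this $a$. Because $\pi'$ is causal, $\mathcal D$ is determined by $\mathcal H_n$, the seed and the labels before $i_0$. By the Markov property, $\mathcal D$ is independent of $Y_{i_0+1},\dots,Y_{t'}$ given $\mathcal H_n$ and $Y_{i_0}=0$. With all probabilities conditional on $\mathcal H_n$, a union bound gives

$$
\begin{aligned}
\Pr(\Delta'(t')\le a)&\le\Pr(Y_{i_0}=1)+\sum_{i=i_0+1}^{t'}\Pr(i\in\mathcal D\mid Y_{i_0}=0)\Pr(Y_i=1,\,Y_{i_0}=0)\\
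&\le(1+\lfloor a/T\rfloor)\,p .
\end{aligned}
$$

The sum is omitted if $\Pr(Y_{i_0}=0)=0$. The resulting bound also holds for real $a\in[T,d/4]$, since $\Delta'$ is an integer. Integrating the tail probability over $[0,d/4]$, we obtain

$$
\mathbb E[\Delta'(t')\mid\mathcal H_n]\ge\frac d4-pT\int_1^x(1+\lfloor v\rfloor)\,dv .
$$

Direct integration gives

$$
2\int_1^x(1+\lfloor v\rfloor)\,dv=x^2+x-\frac74-\Big(x-\lfloor x\rfloor-\frac12\Big)^2\le\frac{15x^2-2x-1}{12},
$$

where the inequality follows from $3x^2-14x+20>0$. This proves (10).

Sum (10) over $2T\le t<KT$ and use (5) with $\gamma=1$. The first two frames cost at most $4T^2$, so

$$
J_{KT}(\pi')\ge\Big(\frac14-\frac1{12}\Big)J_{KT}(\pi^{\rm I})-T^2 .
$$

Dividing by $KT$ and letting $K\to\infty$ proves (b). ∎

### E. Proof of Lemma 5

In these scenes, $\pi^{\rm I}$ sends the newest flagged candidate whenever one exists. Fix $1\le K\le k$ and put $t_j=(k-K+j)T$. Call the images with index at least $t_0$ *recent*. Let $N_j$ be the number of flagged images in $[t_0,t_j)$, so that $\mathbb EN_j=j$.

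Consider the run of Lemma 1 in which all recent labels are $0$. Every recent image that has been captured and not yet sent is then a candidate. Let $M$ be the number of recent flagged images sent at times $t_0,\dots,t_{K-1}$.

If such an image is sent at each of these times, then $M=K$. Otherwise, let $t_j$ be the last time at which this fails. All $N_j$ flagged images in $[t_0,t_j)$ have already been sent by then, so $M\ge N_j+K-1-j$. In both cases,

$$
M\ge K-1-\max_{0\le j<K}(j-N_j).
$$

Fix $\eta\in(0,1)$. For a finite irreducible Markov chain, the probability that an empirical mean differs from its stationary mean by a fixed positive amount decays exponentially in the sample length [13, Sec. 3.1]. The inequality $j-N_j>\eta K$ with $j<K$ requires both $j>\eta K$ and $N_j<(1-\eta)j$. Hence the probabilities

$$
\delta_K=\Pr\Big(\max_{0\le j<K}(j-N_j)>\eta K\Big)
$$

are summable. They depend on neither $s$ nor $k$. By (3),

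$$
\Pr\big(U(kT)<(k-K)T\big)\le(1-s)^{(1-\eta)K-1}+\delta_K .
$$

Substituting into (2) gives $\limsup_{s\to0}sV(\pi^{\rm I})\le T/(1-\eta)$. Letting $\eta\to0$ proves Lemma 5. ∎
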